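# A square-root limit on the error of entanglement distillation with local operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-entangling operations, the error of entanglement distillation decays with an exponent equal to the reverse relative entropy of entanglement. We show that local operations face a further limit, which has nothing to do with bound entanglement. Suppose that a state contains, with weight $p>0$, a copy of itself in which Alice's $d$-dimensional system is replaced by noise. Then every separable protocol, even with post-selection, has error exponent at most $\frac12\log(d^2/p)$. For depolarised maximally entangled states, in the limit of weak noise followed by large dimension, this is half of the non-entangling exponent, and two-way LOCC attains it along powers of two. The loss can also be infinite. We give a state of two qubit pairs that non-entangling and PPT operations distil exactly, while its LOCC exponent is at most two. Finally, for every $d\ge4$ we find the exact post-selected LOCC exponent of isotropic states in an interval of strong noise.

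## I. Introduction

Entanglement distillation converts many noisy pairs into a few nearly perfect ones [1]. Lami, Berta and Regula [2] proposed to judge a distillation protocol by the exponential rate at which its error decays. For non-entangling operations they evaluated this rate on all states. It is the reverse relative entropy of entanglement, a quantity that needs no regularisation.

They also asked whether the relation extends to other classes of operations, and expected bound entanglement to obstruct it for local operations and classical communication (LOCC). This leaves open the states that one would most like to use, namely those that are easy to distil. Is the reverse relative entropy at least approximately the LOCC exponent for them?

Later work has treated positive yields and further axiomatic classes [3], and has shown that LOCC matches the non-entangling exponent for maximally correlated states at high yields [4]. The reverse relative entropy has also become a converse bound for two-way communication over teleportation-simulable channels [5]. For protocols that may abort, the general bounds [6–8] allow $n$ copies with white noise of strength $p$ to reach an error of order $p^n$. Recent converses for the yield improve on the Rains bound [9, 10]. All these converses apply to non-entangling operations or to operations that preserve positivity of the partial transpose (PPT). They therefore cannot detect a limitation from which both classes are free.

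We prove such a limitation. With $n$ copies, no separable protocol can push the error below the order $p^{\lceil n/2\rceil}$, up to a logarithmic factor. The bound covers every full-rank state, any number of rounds and any success probability. In large dimension, both the power of $p$ and the dependence on the dimension are optimal to leading order.

The same mechanism separates the exponents completely. Suppose that Alice and Bob hold two Bell pairs, one of which has been replaced by noise, and that they do not know which. Non-entangling and PPT operations turn four copies of this state into a perfect Bell pair. LOCC has a finite error exponent, although every state in the support is distillable.

These converses follow from one inequality for separable maps. It rests on an averaging identity for pencils of matrices, and it is the main new ingredient of this work. The matching protocols build on the zero-error hashing theorem of Ambainis and Gottesman [11] and on random error-detecting codes [12].

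## II. Distillation errors and locality

### A. Setting of entanglement distillation

All systems are finite-dimensional, and $\log$ has base two. We write $\pi_X$ for the maximally mixed state of $X$, and $\Phi_d$ for the projector onto $d^{-1/2}\sum_i|ii\rangle$. The ebit is $\Phi=\Phi_2$, and $\Gamma$ denotes partial transposition.

A completely positive map is *separable* if it has Kraus operators of the form $K_A\otimes K_B$. Separable channels form the class SEP, which contains LOCC. It is contained in the class NE of channels that preserve separable states, and in the class PPT of channels $\Lambda$ for which $\Gamma\circ\Lambda\circ\Gamma$ is completely positive.

Following [2], the error exponent under a class $\mathcal O$ is
$$
E_{\mathcal O}(\rho)=\lim_{k\to\infty}\liminf_{n\to\infty}-\frac1n\log\inf_{\Lambda\in\mathcal O}\Big(1-\operatorname{Tr}\big[\Phi^{\otimes k}\Lambda(\rho^{\otimes n})\big]\Big).
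$$
The main theorem of [2] reads
$$
E_{\rm NE}(\rho)=D(\mathcal S\|\rho):=\min_{\sigma\ \text{separable}}D(\sigma\|\rho).\tag{1}
$$

We also use the *post-selected* exponent $E_{\rm ps}$. Here $\Lambda$ ranges over all separable maps with $\Lambda(\rho^{\otimes n})\ne0$, and the output is normalised. Up to a positive factor, these are the maps that LOCC can implement conditioned on a heralded success. Thus
$$
E_{\rm LOCC}\le E_{\rm SEP}\le\min\{E_{\rm NE},E_{\rm PPT},E_{\rm ps}\}.
$$
Discarding output pairs does not increase the error, so it suffices to prove converses for $k=1$.

### B. Connecting the error with two complementary failures

For a map $\Lambda$ with a two-qubit output, define the correct and erroneous weights
$$
g(X)=\operatorname{Tr}[\Phi\,\Lambda(X)],\qquad e(X)=\operatorname{Tr}[(\mathbb 1-\Phi)\Lambda(X)].
$$
Split Alice's system as $A=A_1A_2$, with dimensions $N_1$ and $N_2$. Given a state $\omega$ on $AB$, replace one or both parts by noise:
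$$
\omega^{(1)}=\pi_{A_1}\otimes\omega_{A_2B},\qquad \omega^{(2)}=\pi_{A_2}\otimes\omega_{A_1B},\qquad \omega^{(12)}=\pi_A\otimes\omega_B .
$$
Each of $\omega^{(1)}$ and $\omega^{(2)}$ may contain many perfect ebits. Nevertheless, a separable map that works on $\omega$ cannot be perfect on both.

**Lemma 1.** *For every separable map $\Lambda$, every state $\omega$ and every $\theta>0$,*
$$
g(\omega)\le\frac{N_2}{3}\,\ln\!\Big(1+\frac3\theta\Big)\Big[N_1\,e(\omega^{(1)})+N_2\,e(\omega^{(2)})+\theta N_1\,e(\omega^{(12)})\Big].\tag{2}
$$
*If $\Lambda$ is also trace preserving, then with $N=N_1N_2$,*
$$
\max\big\{e(\omega^{(1)}),\,e(\omega^{(2)})\big\}\ge\frac1{N(6+2\log N)}.\tag{3}
$$

## III. A square-root law

Our main result applies Lemma 1 to the two halves of a block of copies.

**Theorem 2.** *Let $d=\dim A$, and let $\rho_{AB}\ge p\,\pi_A\otimes\rho_B$ for some $p>0$. If a separable map turns $\rho^{\otimes n}$, with any non-zero probability, into an ebit with infidelity $\varepsilon$, then*
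$$
\frac{\varepsilon}{1-\varepsilon}\ \ge\ \frac{p^{\lceil n/2\rceil}}{d^{\,n}\,\ln(1+3p^{-n/2})}.\tag{4}
$$
*Consequently,*
$$
E_{\rm LOCC}(\rho)\le E_{\rm SEP}(\rho)\le E_{\rm ps}(\rho)\le\tfrac12\log(d^2/p).
$$
*If $\rho$ is the Choi state of a channel with input dimension $d$, then (4) also holds for every adaptive LOCC-assisted protocol with $n$ uses of that channel.*

Every full-rank state satisfies the hypothesis with $p=d\,\lambda_{\min}(\rho)$.

To compare with (1), add white noise to an arbitrary state, $\rho_q=(1-q)\rho_0+q\,\pi_{AB}$. Let $P$ project onto the support of $\rho_0$, and let $h=\max_{\sigma\text{ separable}}\operatorname{Tr}P\sigma$. As $q\to0$, we have $-\log\rho_q=(\mathbb 1-P)\log(1/q)+O(1)$. Hence
$$
E_{\rm NE}(\rho_q)=(1-h)\log\tfrac1q+O(1),\qquad E_{\rm ps}(\rho_q)\le\tfrac12\log\tfrac1q+O(1).\tag{5}
$$
The gap diverges whenever $h<1/2$. This includes all pure states whose largest squared Schmidt coefficient is below $1/2$.

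For other kinds of noise, the loss is not confined to a factor of two.

**Theorem 3.** *Let Alice and Bob hold two qubits each, in the state*
$$
\rho_*=\tfrac12\,\pi_{A_1B_1}\otimes\Phi_{A_2B_2}+\tfrac12\,\Phi_{A_1B_1}\otimes\pi_{A_2B_2}.
$$

*(a) A channel that is both non-entangling and PPT converts $\rho_*^{\otimes n}$ exactly into $\lfloor n\log\frac54\rfloor$ ebits. Thus $E_{\rm NE}(\rho_*)=E_{\rm PPT}(\rho_*)=\infty$.*

*(b) Every state supported in the support of $\rho_*$ is distillable by LOCC.*

*(c) Every separable channel that produces one ebit from $\rho_*^{\otimes n}$ has infidelity at least $4^{-n}/(8n+12)$. Thus $E_{\rm LOCC}(\rho_*)\le E_{\rm SEP}(\rho_*)\le2$.*

Adding white noise of weight $q$ to $\rho_*$ leaves $E_{\rm SEP}\le2-\log(1-q)$, while $E_{\rm NE}$ diverges as $q\to0$ by (5). So the ratio of the two exponents is unbounded even among full-rank $4\times4$ states.

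We next show that the constants in Theorem 2 cannot be improved. Consider the entangled isotropic states
$$
\rho=(1-p)\Phi_d+p\,\pi_{AB},\qquad 0<p<\tfrac d{d+1},\qquad F=1-p+p/d^2 .
$$
For them, $E_{\rm NE}$ is the binary relative entropy $D(1/d\,\|F)$, which is within $1$ of $(1-1/d)\log(1/p)$. Write $\Delta(x,y)$ for the binary relative entropy $D(x\|y)$ if $y<x$, and set $\Delta(x,y)=0$ otherwise.

**Theorem 4.** *Let $\rho$ be an entangled isotropic state as above.*

*(a) For every $d\ge2$,*
$$
\log(dF)\le E_{\rm ps}(\rho)\le\log(dF)+\Delta\big(\tfrac12,(1-\tfrac1d)p\big).
$$
*In particular, $E_{\rm ps}(\rho)=\log(dF)$ when $d\ge4$ and $\frac d{2d-2}\le p<\frac d{d+1}$.*

*(b) Let $d\ge128$ be a power of two. Put $\delta=\frac12-\frac1{\log d}$ and $\mu=\min\{\log\frac1p,\ \frac12\log\frac{d^2}p\}$. Then*
$$
E_{\rm ps}(\rho)\ge\log(dF)+\Delta(\delta,p),\qquad E_{\rm LOCC}(\rho)\ge\Delta(\delta,p),
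$$
$$
\Big(1-\frac6{\log d}\Big)\mu-2\ \le\ E_{\rm SEP}(\rho)\ \le\ \mu .
$$

In the setting of (b), the limit points of $E_{\rm LOCC}/E_{\rm NE}$ as $p\to0$ lie between $\frac{\delta d}{d-1}$ and $\frac d{2(d-1)}$. Both numbers tend to $1/2$ as $d$ grows.

The theorem also locates the point at which (1) stops describing separable channels. Set $p=d^{-\gamma}$ with $\gamma>0$, and let $d\to\infty$ through powers of two. Then
$$
\frac{E_{\rm NE}}{\log d}\to\gamma,\qquad \frac{E_{\rm SEP}}{\log d}\to\min\Big\{\gamma,\,1+\frac\gamma2\Big\},\qquad \frac{E_{\rm ps}}{\log d}\to1+\frac\gamma2 .
$$
The reverse relative entropy is therefore correct to leading order exactly when $\gamma\le2$.

Our last result places the factor of two and the infinite gap in one formula. Let a source consist of $m$ pairs of dimension $d$ that fail in an arbitrarily correlated way:
$$
\rho=\sum_{S\subseteq[m]}p_S\,\omega_S .
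$$
In $\omega_S$, the pairs in $S$ are maximally mixed and the others are in the state $\Phi_d$. Define, with values in $[0,\infty]$,
$$
c(S)=\log\frac{\max_Tp_T}{\max_{T\supseteq S}p_T},\qquad \kappa_1=c([m]),\qquad \kappa_2=\frac12\min_{S\subseteq[m]}\big[c(S)+c(S^c)\big].
$$

**Theorem 5.** *Let $d$ be a power of two such that $L=\lfloor2^{-m}\log d\rfloor$ exceeds $m+4$, and put $\eta=(m+4)/L$. Then*
$$
(1-\eta)\kappa_1-m\ \le\ E_{\rm NE}(\rho),\,E_{\rm PPT}(\rho)\ \le\ \kappa_1+m,
$$
$$
(1-\eta)\kappa_2-m\ \le\ E_{\rm LOCC}(\rho)\le E_{\rm SEP}(\rho)\ \le\ \kappa_2+m\log(2d).
$$
*If $\kappa_2=\infty$, then LOCC extracts a perfect ebit from one copy with certainty.*

For large $d$ and $\kappa_2\gg m\log d$, the LOCC exponent is thus given to leading order by a single-copy minimisation. A non-entangling protocol is limited by the event that all pairs fail. A local protocol is limited by the likeliest two failures that together cover all pairs. Taking $S=\emptyset$ shows that $\kappa_2\le\kappa_1/2$.

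## IV. Discussion

Separable channels are the non-entangling channels that remain non-entangling in the presence of local ancillas. Our results show that this one extra requirement changes the error exponent, by a factor of two for weak white noise in large dimension and by an infinite amount for $\rho_*$. Excluding bound entanglement does not restore (1), even up to a constant factor.

There is also a consequence for the minimum distance problem of Ambainis and Gottesman [11]. It asks for a protocol that always outputs a perfect ebit when any $t$ of $m$ pairs may be corrupted. One-way protocols need $m\ge4t+1$ [1, 13], and two-way protocols can violate this bound [11]. By (3), two-way protocols need $m\ge2t+1$ in every dimension. By Theorem 5, this condition suffices when $d$ is a large enough power of two. The same threshold governs perfectly secure classical message transmission [14, 15], and the condition that no two failure sets cover everything is familiar from general adversary structures [16].

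Two questions remain open. First, for two-qubit isotropic states the coefficients in (5) coincide. There Theorem 2 improves the bound on post-selected protocols at weak noise, but it does not improve on (1) for deterministic ones. Second, when $\log(1/p)$ is comparable to $\log d$, we determine the leading order of $E_{\rm SEP}$ but not that of $E_{\rm LOCC}$.

## V. Methods

This section explains the ideas. Complete proofs are in the Supplementary Information.

### A. Why two complementary failures are an obstacle

Fix one product Kraus operator. A direction in Alice's output qubit gives a vector on $A_1A_2$, which we read as a matrix $a$. The direction that Bob should never see together with it gives a matrix $b$. Perfect operation on $\omega^{(1)}$ and $\omega^{(2)}$ means that $ab=0$ and $ba=0$ for every direction.

The amplitude of the correct output is proportional to $\operatorname{Tr}(\dot a\,b)$, where $\dot a$ is the derivative of $a$ as the direction rotates. At a direction where $a$ has maximal rank, we can write $\dot a=Xa+aY$. The correct amplitude then vanishes as well.

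For a quantitative bound we must control $X$ and $Y$, which can be large when $a$ is nearly singular. Their size is governed by the Laplacian of $\ln\det(t+a^\dagger a)$ on the sphere of directions. The average of this curvature term is at most the rank of $a$, whatever its singular values are. This is an instance of the classical relation between curvature and degree, and we prove it directly. The resulting inequality is linear in the map, so the success probability drops out.

### B. Matching protocols

With two-way communication, a list of $2^j$ possible Pauli errors can be resolved exactly at a cost of $j+2$ ebits [11]. A failed pair contributes $2\log d$ bits of uncertainty, whereas each pair supplies $\log d$ ebits. Almost half of the pairs may therefore fail.

For correlated failures, we first apply an inner code that makes the uncertainty proportional to $c(S)$. It uses Shor-type codes [17] and follows standard constructions for general and non-perfect secret sharing [18, 19].

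For separable channels, we run an error-detecting code on every large subset of the pairs as a separate branch. The weights of the branches are chosen so that their sum can be completed to a separable channel.

---

# Supplementary Information

We use the following known facts.

**(F1)** [20] Averaging over $U\otimes\bar U$ projects onto the span of $\Phi_d$ and $\mathbb 1$. A state in this span is separable if and only if its overlap with $\Phi_d$ is at most $1/d$. No PPT state has a larger overlap.

**(F2)** [21] Let $K\ge2$. If $0\le M\le\mathbb 1$ and $\|M^\Gamma\|_\infty\le1/K$, then
$$
X\mapsto\operatorname{Tr}[MX]\,\Phi_K+\operatorname{Tr}[(\mathbb 1-M)X]\,\frac{\mathbb 1-\Phi_K}{K^2-1}
$$
is a PPT channel. By (F1), it is also non-entangling.

**(F3)** [1], [11, Sec. 2] Let several ebits carry a Pauli error. For any stabiliser code, LOCC can reveal the syndrome of the error and leave one pair for each logical qubit. The Pauli error on these pairs is given by the commutation signs of the original error with fixed logical operators.

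**(F4)** [11, Theorem 2] Let $r$ ebits carry a Pauli error from a known list of size at most $2^j$, with $j$ an integer. Then two-way LOCC produces $r-j-2$ perfect ebits with certainty.

## A. Proof of Lemma 1

### 1. An averaging identity

**Lemma 6.** *Let $a_0,a_1$ be $N_1\times N_2$ matrices, and let $U$ be a Haar-random $2\times2$ unitary. Put $a=\sum_iU_{0i}a_i$ and $\dot a=\sum_iU_{1i}a_i$. For every $t>0$,*
$$
t\;\mathbb E\operatorname{Tr}\big[\dot a^\dagger(t+aa^\dagger)^{-1}\dot a\,(t+a^\dagger a)^{-1}\big]=\mathbb E\operatorname{Tr}\big[a^\dagger a\,(t+a^\dagger a)^{-1}\big].
$$

**Proof.** For every $\zeta\in\mathbb C$, the matrix $a_\zeta=(a+\zeta\dot a)/\sqrt{1+|\zeta|^2}$ has the same distribution as $a$. Hence $\mathbb E\ln\det(t+a_\zeta^\dagger a_\zeta)$ does not depend on $\zeta$. Uniformly in $U$,
$$
a_\zeta^\dagger a_\zeta=a^\dagger a+\zeta\,a^\dagger\dot a+\bar\zeta\,\dot a^\dagger a+|\zeta|^2(\dot a^\dagger\dot a-a^\dagger a)+O(|\zeta|^3).
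$$
With $G=(t+a^\dagger a)^{-1}$, the coefficient of $\zeta\bar\zeta$ in the logarithm of the determinant is
$$
\operatorname{Tr}[G(\dot a^\dagger\dot a-a^\dagger a)]-\operatorname{Tr}[Ga^\dagger\dot a\,G\dot a^\dagger a]=\operatorname{Tr}[\dot a^\dagger(\mathbb 1-aGa^\dagger)\dot a\,G]-\operatorname{Tr}[a^\dagger aG].
$$
Its expectation vanishes. The claim follows from $\mathbb 1-aGa^\dagger=t(t+aa^\dagger)^{-1}$. ∎

### 2. Proof of (2)

Both sides are linear in $\omega$ and in $\Lambda$. We may therefore assume that $\Lambda$ has a single Kraus operator $K_A\otimes K_B$, and that $\omega$ is the pure state $|\psi\rangle=\sum_{x,y}|x\rangle_{A_1}|y\rangle_{A_2}|\psi_{xy}\rangle_B$. For $i,j\in\{0,1\}$, define matrices by
$$
(a_i)_{xy}=\langle i|K_A|xy\rangle,\qquad (b_j)_{yx}=\langle j|K_B|\psi_{xy}\rangle .
$$
Let $\|\cdot\|$ be the Hilbert–Schmidt norm. Expanding the partial traces gives
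$$
\begin{aligned}
\langle ij|K_A\otimes K_B|\psi\rangle&=\operatorname{Tr}a_ib_j, & N_1\langle ij|\Lambda(\omega^{(1)})|ij\rangle&=\|a_ib_j\|^2,\\
N_1N_2\langle ij|\Lambda(\omega^{(12)})|ij\rangle&=\|a_i\|^2\|b_j\|^2, & N_2\langle ij|\Lambda(\omega^{(2)})|ij\rangle&=\|b_ja_i\|^2 .
\end{aligned}
$$

Rotate the output by $U\otimes\bar U$. This replaces $a_0,a_1$ by the matrices $a,\dot a$ of Lemma 6, and replaces $b_1$ by $b=\sum_j\bar U_{1j}b_j$. The twirl of $|01\rangle\langle01|$ is $(\mathbb 1-\Phi)/3$, and $\mathbb E\operatorname{Tr}\dot ab=\frac12\sum_i\operatorname{Tr}a_ib_i$. Therefore
$$
|\mathbb E\operatorname{Tr}\dot ab|^2=\tfrac12g(\omega),\qquad \mathbb E\|ab\|^2=\tfrac{N_1}3e(\omega^{(1)}),\qquad \mathbb E\|ba\|^2=\tfrac{N_2}3e(\omega^{(2)}).\tag{6}
$$
Put $\alpha=\mathbb E\|a\|^2$ and $\beta=\mathbb E\|b\|^2$. We may assume $\alpha>0$. The operator $\Lambda(\omega^{(12)})$ is a product, so (F1) gives
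$$
\alpha\beta=\tfrac{N_1N_2}4\operatorname{Tr}\Lambda(\omega^{(12)})\le\tfrac{N_1N_2}2\,e(\omega^{(12)}).\tag{7}
$$

For each $U$, work in eigenbases of $aa^\dagger$ and $a^\dagger a$, with eigenvalues $\lambda_x$ and $\nu_y$. In these bases,
$$
\|ab\|^2+\|ba\|^2=\sum_{x,y}(\lambda_x+\nu_y)|b_{yx}|^2 .
$$
Fix $\tau>0$ and set
$$
I=\sum_{x,y}\frac{|\dot a_{xy}|^2}{\tau+(\lambda_x+\nu_y)/2}.
$$
The Cauchy–Schwarz inequality, over the indices and over $U$, gives
$$
|\mathbb E\operatorname{Tr}\dot ab|^2\le(\mathbb EI)\Big(\tau\beta+\tfrac12\mathbb E\|ab\|^2+\tfrac12\mathbb E\|ba\|^2\Big).\tag{8}
$$

It remains to bound $\mathbb EI$. Since $(t+\lambda)(t+\nu)\le(t+\frac{\lambda+\nu}2)^2$,
$$
I\le\int_\tau^\infty\sum_{x,y}\frac{|\dot a_{xy}|^2}{(t+\lambda_x)(t+\nu_y)}\,dt .
$$
The integrand is the trace on the left of Lemma 6. That lemma and Jensen's inequality yield
$$
\mathbb EI\le\mathbb E\sum_y\int_\tau^\infty\frac{\nu_y\,dt}{t(t+\nu_y)}=\mathbb E\sum_y\ln\Big(1+\frac{\nu_y}\tau\Big)\le N_2\ln\Big(1+\frac\alpha{N_2\tau}\Big).\tag{9}
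$$
Choose $\tau=\theta\alpha/(3N_2)$. Then (7) gives $\tau\beta\le\theta N_1e(\omega^{(12)})/6$. Inserting this bound, (6) and (9) into (8) proves (2). ∎

### 3. Proof of (3)

By symmetry, assume $N_2\le N_1$. Let $\varepsilon$ be the left side of (3). The state $\omega^{(2)}$ is the average of $\omega$ over the $N_2^2$ Weyl operators on $A_2$. Hence $\omega\le N\omega^{(2)}$, and $g(\omega)\ge1-N\varepsilon$.

Apply (2) with $\theta=1/(4N^2)$, and use $e(\omega^{(12)})\le1$:
$$
1-N\varepsilon\le\tfrac23N\varepsilon\ln(13N^2)+\frac{\ln(13N^2)}{12N}.
$$
The last term is at most $1/2$. Since $2+\frac43\ln(13N^2)\le6+2\log N$, the bound (3) follows. ∎

## B. The square-root law and the infinite gap

### 1. Proof of Theorem 2

Take $\omega=\rho^{\otimes n}$, and let $A_1$ consist of Alice's first $\lceil n/2\rceil$ systems. The hypothesis gives
$$
\omega^{(1)}\le p^{-\lceil n/2\rceil}\omega,\qquad \omega^{(2)}\le p^{-\lceil n/2\rceil}\omega,\qquad \omega^{(12)}\le p^{-n}\omega .
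$$
Also $N_2^2\le N_1N_2=d^n$. With $\theta=p^{\lfloor n/2\rfloor}$, inequality (2) implies
$$
g(\omega)\le d^{\,n}p^{-\lceil n/2\rceil}\ln(1+3p^{-n/2})\,e(\omega).
$$
Since $\varepsilon=e(\omega)/(e(\omega)+g(\omega))$, this is (4).

In an adaptive protocol, replace each channel use by teleportation through a copy of the Choi state, post-selected on the Bell outcome that needs no correction. This reproduces the channel up to the constant factor $d^{-2}$. The final state is thus proportional to $\Lambda(\rho^{\otimes n})$ for a separable map $\Lambda$, and (4) applies. ∎

### 2. Proof of Theorem 3

(a) As in [22], we modify the support projector on its orthogonal complement. Let
$$
M=\mathbb 1-\tfrac45(\mathbb 1-\Phi)\otimes(\mathbb 1-\Phi).
$$
Then $0\le M\le\mathbb 1$ and $\operatorname{Tr}M\rho_*=1$. The eigenvalues of $(\mathbb 1-\Phi)^\Gamma$ are $\frac12$ and $\frac32$, so those of $M^\Gamma$ are $\frac45$, $\frac25$ and $-\frac45$. Now apply (F2) to $M^{\otimes n}$.

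(b) Twirl each pair, and write $\Phi^\perp=(\mathbb 1-\Phi)/3$. A state in the support becomes a mixture of $\Phi\otimes\Phi$, $\Phi^\perp\otimes\Phi$ and $\Phi\otimes\Phi^\perp$. If only the first term occurs, there is nothing to prove. Otherwise, say that the second term occurs. Alice and Bob measure the first pair in the computational basis. Their outcomes differ with positive probability, and the second pair is then a perfect ebit.

(c) The state $\rho_*^{\otimes n}$ is the uniform mixture of the states $\omega_S$ on $2n$ qubit pairs, where $S$ contains one pair from each copy. This family of sets is closed under complementation. Apply (3) to $\omega=\Phi^{\otimes2n}$, with Alice's qubits split into $S$ and $S^c$. Here $N=4^n$, so
$$
e(\omega_S)+e(\omega_{S^c})\ge\frac{4^{-n}}{4n+6}.
$$
Averaging over $S$ proves the claim. ∎

## C. Isotropic states: proof of Theorem 4

### 1. The converse in (a)

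Put $u=(d+1)p/d$ and $q=(1-1/d)p$, and define
$$
\sigma=\frac{\Phi_d+d\,\pi_{AB}}{d+1},\qquad \xi=(1-q)\Phi_d+q\,\pi_{AB}.
$$
The state $\sigma$ is separable by (F1). Comparing traces and coefficients of $\pi_{AB}$ shows that
$$
u\sigma+(1-u)\Phi_d=\rho,\qquad u\sigma+d(1-u)\xi=dF\,\rho .\tag{10}
$$

Fix a separable map $\Lambda$ on $n$ pairs and a set $W\subseteq[n]$, and let $r=n-|W|$. The map $X\mapsto\Lambda(\sigma^{\otimes W}\otimes X)$ on $r$ pairs is separable. Denote its weights by $g_W$ and $e_W$.

Let $w_j=\binom rjq^j(1-q)^{r-j}$, and choose an integer $s\ge r/2$ that maximises $w_s$. Then
$$
w_s\ge\frac{\sqrt q\;2^{-n\Delta(1/2,\,q)}}{n+1}.\tag{11}
$$
For $q\ge1/2$, this holds because $w_s$ is the largest of all the $w_j$. For $q<1/2$, it follows from $\binom r{\lceil r/2\rceil}\ge2^r/(r+1)$.

The average of $\omega_S$ over the sets of size $j$ is at most $\xi^{\otimes r}/w_j$. Apply (2) to $\Phi_d^{\otimes r}$ with $\theta=q^n$, and average over all choices of $s$ systems for $A_1$. With $J=\ln(1+3q^{-n})$, we obtain
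$$
g_W(\Phi_d^{\otimes r})\le\frac J3\,d^{\,r}\Big[\frac1{w_s}+\frac{d^{\,r-2s}}{w_{r-s}}+\frac{q^n}{w_r}\Big]e_W(\xi^{\otimes r})\le\frac{J\,d^{\,r}}{w_s}\,e_W(\xi^{\otimes r}).
$$
The second step uses $q^n\le w_r$ and $w_s/w_{r-s}=(q/(1-q))^{2s-r}\le d^{\,2s-r}$.

Multiply by $u^{|W|}(1-u)^r$ and sum over $W$. By (10) and (11),
$$
g(\rho^{\otimes n})\le\frac{(n+1)J}{\sqrt q}\;2^{n\Delta(1/2,\,q)}\,(dF)^n\,e(\rho^{\otimes n}).
$$
Since $J=O(n)$ and $dF>1$, the upper bound follows.

### 2. The lower bound in (a)

Let $K=2^k$ and $D=d^n$. For an isometry $V:\mathbb C^K\to\mathbb C^D$, apply the local filter $V^\dagger\otimes V^T$. It maps $\Phi_D$ to $(K/D)\Phi_K$, so the correct weight is at least $F^nK/D$.

The erroneous weight is the expectation of $(V\otimes\bar V)(\mathbb 1-\Phi_K)(V\otimes\bar V)^\dagger$. This operator annihilates $\Phi_D$ and has trace $K^2-1$. By (F1), its Haar average is $\frac{K^2-1}{D^2-1}(\mathbb 1-\Phi_D)$. Some $V$ therefore gives conditional error $O((dF)^{-n})$ for fixed $k$.

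### 3. The first two bounds in (b)

These are consequences of (F4) and of the random coding argument for error detection [12]. Regard each pair as $\log d$ qubit pairs. On $s$ pairs, the number of Pauli errors that affect at most $\delta s$ pairs is at most
$$
2^sd^{\,2\delta s}=2^{-s}d^{\,s}.\tag{12}
$$
By (F4), LOCC extracts $n-2$ perfect ebits unless more than $\delta n$ pairs fail. The Chernoff bound then gives $E_{\rm LOCC}\ge\Delta(\delta,p)$.

Now fix $k$ and a set $T$ of $s>k$ pairs. Choose a uniformly random stabiliser code on $T$ with $k$ logical qubits. A given non-identity Pauli error has trivial syndrome with probability at most $2^kd^{-s}$. So with probability at least $1/2$, all non-identity errors counted in (12) have non-trivial syndrome. Condition the random code on this event.

Define the LOCC map $\mathcal C_T$ as follows. Twirl each pair, measure the syndrome, accept only if it is trivial, and decode. For $Z\subseteq T$, let $\Pi_Z$ be the tensor product of $\Phi_d$ on the pairs in $Z$ and $\mathbb 1-\Phi_d$ on the others. Then $\mathcal C_T(\Phi_d^{\otimes T})=\Phi^{\otimes k}$. The acceptance operator of $\mathcal C_T$ is $\sum_{Z\subseteq T}v_T(Z)\Pi_Z$, where
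$$
v_T(T)=1,\qquad v_T(Z)\le2^{k+1}d^{-|T|}\ \text{ for }Z\ne T,\qquad v_T(Z)=0\ \text{ for }1\le|T\setminus Z|\le\delta|T|.\tag{13}
$$
Take $T=[n]$. The correct weight is at least $F^n$, and the erroneous weight is at most $2^{k+1}d^{-n}2^{-n\Delta(\delta,p)}$. This proves the bound on $E_{\rm ps}$.

### 4. Separable channels

We have $E_{\rm SEP}\le\log(1/p)$, because $\rho\ge p\,\pi_{AB}$ and a separable input gives error at least $1/2$. Together with Theorem 2, this proves $E_{\rm SEP}\le\mu$.

For the lower bound, fix $k$ and take $n$ large. Put $s_0=\lceil3n/\log d\rceil$, so that $d^{-s_0}\le8^{-n}$. From now on, $\Pi_Z$ acts on all $n$ pairs.

*A reference test.* Let $z=1/(d+1)$, $P=\Phi_d+z(\mathbb 1-\Phi_d)$ and $Q=\mathbb 1-P$. Both operators are separable by (F1). Define
$$
H=\sum_{|T|\ge2s_0}P^{\otimes T}\otimes Q^{\otimes T^c}=\sum_Zh(Z)\,\Pi_Z .
$$
Here $h(Z)=\Pr[\,|Z\cup Y|\ge2s_0]$, where $Y$ contains each index independently with probability $z$. This description gives three properties:

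- $h(Z)=1$ if $|Z|\ge2s_0$;
- $h(Z)\le2^nz^{s_0}\le4^{-n}$ if $|Z|<s_0$;
- $h(T)\le z^{-|T\setminus Z|}h(Z)$ if $Z\subseteq T$.

*The branches.* For $|Z|\ge s_0$, define by downward induction
$$
\gamma_Z=h(Z)-\sum_{T\supsetneq Z}\gamma_T\,v_T(Z).
$$
We claim that $0\le\gamma_Z\le h(Z)$. If this holds for all larger sets, then by (13) the subtracted sum is non-negative and at most
$$
h(Z)\,2^{k+1}d^{-|Z|}\sum_{T\supseteq Z}\Big(\frac{d+1}d\Big)^{|T\setminus Z|}\le h(Z)\,2^{k+1}(3/8)^n\le h(Z).
$$

Let $\Lambda_0$ be the sum, over $|T|\ge s_0$ and with weights $\gamma_T$, of the following maps. Apply $\mathcal C_T$ on $T$, and trace every other pair against the separable operator $\mathbb 1-\Phi_d$. The map $\Lambda_0$ is separable. By the definition of the weights, its acceptance operator is $H-R$, where
$$
R=\sum_{|Z|<s_0}r_Z\Pi_Z,\qquad r_Z=h(Z)-\sum_{T\supseteq Z,\ |T|\ge s_0}\gamma_Tv_T(Z),\qquad |r_Z|\le2^{k+1}4^{-n}.
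$$

*Completion to a channel.* Expand $R$ using $\Phi_d=P-Q/d$ and $\mathbb 1-\Phi_d=(1+1/d)Q$. The coefficient of $P^{\otimes T}\otimes Q^{\otimes T^c}$ vanishes for $|T|\ge s_0$. For the other sets, its modulus is at most $2^{k+1}4^{-n}(1+2/d)^n\le1$.

In $\mathbb 1-H$, the coefficient is $1$ for every $|T|<2s_0$. Hence $\mathbb 1-H+R$ is a non-negative combination of separable operators. Add to $\Lambda_0$ a branch that has this acceptance operator and outputs a fixed product state. The result is a separable channel.

*The error.* The added branch does not occur when at least $2s_0$ pairs are free of errors. It therefore contributes at most $2^np^{\,n-2s_0}$.

The branch $T$ can give a wrong output only if every pair outside $T$, and more than $\delta|T|$ pairs inside $T$, carry errors. By (13), these branches contribute at most
$$
\sum_Tp^{\,n-|T|}\cdot2^{|T|}p^{\,\delta|T|}\cdot2^{k+1}d^{-|T|}\le2^{k+1}\big(p+2p^\delta/d\big)^n .
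$$
It follows that
$$
E_{\rm SEP}\ge\min\Big\{\Big(1-\frac6{\log d}\Big)\log\frac1p,\ \ \delta\log\frac1p+\log d\Big\}-2\ \ge\ \Big(1-\frac6{\log d}\Big)\mu-2 .\qquad∎
$$

## D. Correlated failures: proof of Theorem 5

The function $c$ is non-decreasing, and $c(\emptyset)=0$. We also use $p_S\le2^{-c(S)}$ and $\max_Tp_T\ge2^{-m}$.

### 1. Non-entangling and PPT operations

The state $\rho$ contains the product state $\omega_{[m]}$ with weight at least $2^{-\kappa_1-m}$. By (F1), this proves the upper bounds.

For the lower bounds, let $\Pi=(\mathbb 1-\Phi_d)^{\otimes m}$ and $x=(1+1/d)^m-1$. The assumption on $d$ gives $x\le2m/d\le2^{-L}$. The eigenvalues of $(\mathbb 1-\Phi_d)^\Gamma$ are $1\pm1/d$, so
$$
\|\Pi^\Gamma\|_\infty=1+x,\qquad \|(\mathbb 1-\Pi)^\Gamma\|_\infty=x .
$$
Measure $\{\Pi,\mathbb 1-\Pi\}$ on each copy. Let $M$ be the projector for obtaining the second outcome at least $\eta n$ times. Then
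$$
\|M^\Gamma\|_\infty\le\sum_{j\ge\eta n}\binom njx^j(1+x)^{n-j}\le x^{\eta n}(2+x)^n\le(3/32)^n .
$$
Since $\operatorname{Tr}\Pi\rho\le2^{-\kappa_1}$, the channel of (F2) has error at most $2^n2^{-(1-\eta)n\kappa_1}$.

### 2. The converse for separable channels

Assume $\kappa_2<\infty$. By definition, there are sets $T_1,T_2$ with $T_1\cup T_2=[m]$ and $p_{T_1}p_{T_2}\ge2^{-2(\kappa_2+m)}$.

For even $n$, consider two failure patterns. The first has $T_1$ on the first half of the copies and $T_2$ on the second half. The second has them in the opposite order. Each pattern has probability at least $2^{-n(\kappa_2+m)}$, and together they cover all $mn$ pairs.

The pairs that fail in both patterns are in a product state, which we absorb into the channel. On the remaining pairs, the two patterns are complementary. We can thus apply (3) with $N\le d^{mn}$. The error on $\rho^{\otimes n}$ is at least
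$$
\frac{2^{-n(\kappa_2+m)}\,d^{-mn}}{6+2mn\log d},
$$
which gives the stated bound.

### 3. The LOCC protocol

We may assume $\kappa_2>0$. Fix a finite $\kappa\in(0,\kappa_2]$, and put $f(S)=\min\{1,c(S)/(2\kappa)\}$. This function is non-decreasing, $f(\emptyset)=0$, and $f(S)+f(S^c)\ge1$. For $\ell=1,\dots,L$, let
$$
\mathcal U_\ell=\{T\subseteq[m]:f(T)\ge\ell/L\}.
$$
Each family is closed under taking supersets, contains $[m]$, and does not contain $\emptyset$.

*The inner code.* Work within one copy of $\rho$. For each $\ell$, each $T\in\mathcal U_\ell$ and each $i\in T$, reserve one qubit pair inside the $i$-th pair. This is possible because $L2^m\le\log d$. Discard the unreserved qubit pairs.

For fixed $\ell$, write $Z_T=\prod_{i\in T}Z_{T,i}$. Take the stabiliser group generated by
$$
X_{T,i}X_{T,j}\quad(T\in\mathcal U_\ell,\ i,j\in T),\qquad Z_TZ_{T'}\quad(T,T'\in\mathcal U_\ell).
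$$
This code has one logical qubit. Its logical $Z$ is represented by any $Z_T$. Its logical $X$ is represented by $\prod_TX_{T,i(T)}$, for any choice of elements $i(T)\in T$. Applying (F3) for all $\ell$ leaves $L$ qubit pairs per copy.

Suppose that the failure set is $S$. There are two ways in which a logical operator can avoid the failed pairs.

- If $S^c\in\mathcal U_\ell$, the representative $Z_{S^c}$ avoids them.
- If $S\notin\mathcal U_\ell$, every $T\in\mathcal U_\ell$ has an element outside $S$, so some representative of the logical $X$ avoids them.

Representatives differ by stabilisers. In each case, the corresponding bit of the logical error is therefore determined by $S$ and the syndrome. The number of undetermined bits in the copy is at most
$$
\#\{\ell:S\in\mathcal U_\ell\}+\#\{\ell:S^c\notin\mathcal U_\ell\}=\lfloor Lf(S)\rfloor+L-\lfloor Lf(S^c)\rfloor\le2Lf(S)+1\le\frac{L\,c(S)}\kappa+1 .
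$$

*The outer step.* Call a pattern $(S_1,\dots,S_n)$ *light* if $\sum_jc(S_j)\le(1-\eta)n\kappa$. There are at most $2^{mn}$ patterns. Given the syndromes, Alice and Bob can list all logical errors that are compatible with a light pattern. The size of this list is at most
$$
2^{mn}\cdot2^{(1-\eta)nL+n}=2^{nL-3n}.
$$
By (F4), they obtain $3n-2\ge n$ perfect ebits whenever the actual pattern is light.

The other patterns have total probability at most $2^{mn}2^{-(1-\eta)n\kappa}$. Hence $E_{\rm LOCC}(\rho)\ge(1-\eta)\kappa-m$, and we may let $\kappa$ tend to $\kappa_2$.

If $\kappa_2=\infty$, choose $\kappa$ so large that every pattern of positive probability is light. The protocol is then exact, already for $n=1$. ∎
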